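# Optimal Online Algorithms for Unsupervised Selection of Sensor Committees

Claude

*Autonomous unpublished manuscript*

## Abstract

Diagnostic, screening and crowd-sourcing systems must often decide which costly sensors to consult, although the correct answers never come back. Existing guarantees for this unsupervised sensor selection (USS) problem need a fixed stochastic model and a dominance relation between the sensors. We assume instead that, given the item, the sensors err independently and none is worse than a coin. An adversary may reset every error probability in every round, and the error rates are not identifiable.

Suppose that $K$ sensors are free, and that their expected numbers of errors in $T$ rounds are $\Gamma_{(1)}\le\dots\le\Gamma_{(K)}$. We give an algorithm that receives no feedback and whose expected number of mistakes is at most
$$\min_{2\le k\le K}\frac{\Gamma_{(1)}+\dots+\Gamma_{(k)}}{k-1}+O\big(T^{2/3}(\log K)^{1/3}\big).\tag{1}$$
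For large $K$, the first term is optimal for every profile of error rates and the second is minimax optimal. The guarantee extends to cascades with arbitrary costs and committees of even size. There the benchmark can also be attained in polynomial time.

## 1 Introduction

A clinic that orders tests may never learn the final diagnosis. A platform that pays annotators has no answer key. Both would like to find the accurate sources and stop paying for the others, using only the way the sources agree and disagree.

Hanawal et al. [2] formalized this task as unsupervised sensor selection. The sensors form a cascade, and in each round the learner pays to read a prefix of it. Verma et al. [1] gave an algorithm with logarithmic instance-dependent regret under weak dominance (WD), even when the sensors are not ordered by accuracy.

WD asks that each sensor after the optimal one exceed it in cost by more than the probability that the two disagree. It therefore typically fails when further sensors are cheap. The analysis also needs i.i.d. rounds. The usual alternative is the Dawid–Skene model [4], in which the errors are independent given the label. That model fails as soon as some items are harder than others.

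We allow every sensor its own error probability on every item, and require only independent noise at rates of at most $1/2$. We call this property *chance dominance* (CD). It involves neither the costs nor an ordering. We also let the learner take a vote among the outputs it has paid for.

With labels, a learner can match the best sensor, and hence the average error of any $k$ sensors. We show that without labels the sum of their errors must be divided by $k-1$ instead of $k$, and that for free sensors nothing more is lost. Our contributions are as follows.

- We show that no guarantee stated in terms of the sensors' error rates, and valid for all $K$, can improve the first term of (1) (Theorem 1).
- We construct a bounded score, computed without the label, whose mean lies between a committee's error and its benchmark. It gives the algorithm USS-TIE, which has regret $\tilde O(\sqrt{kT\log K})$ against even committees of size $k$ for arbitrary cascade costs (Theorem 2).
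- We prove a matching lower bound (Theorem 3). We also show that voting is necessary: reporting one preselected sensor forces regret $\Omega(T/\log T)$ (Proposition 1).
- For free sensors we handle odd committees as well and obtain (1) (Theorem 4). With costs, this is impossible for committees of size three (Proposition 2).
- We give a polynomial-time algorithm with regret $O(T^{2/3}(K\log K)^{1/3})$ (Theorem 5).

### 1.1 Related Work

The USS results [1, 2] and their contextual extension [3] rely on WD or on the stronger strong dominance property. CD neither implies WD nor follows from it. WD permits sensors that share a bias, while CD permits arbitrary costs and non-stationary data.

In the one-coin Dawid–Skene model, three informative workers make the error rates identifiable, and Bonald and Combes [5] estimate them at the minimax rate. Kohli [6] reports that Dawid–Skene fitting can do worse than majority vote when errors are correlated. Item response models add parametric difficulty; see [7] for a recent unsupervised treatment.

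The model closest to ours is that of Shah et al. [8]. Their independence assumption and condition (R1) together amount to CD. They also assume a global ordering of the workers and of the items, and work in the batch setting. Their WAN estimator chooses a committee size by counting decisive votes, which anticipates our use of ties.

Liu and Helmbold [9] run online learning on peer scores in place of losses, as we do. Their main bound needs a calibration condition, which they verify when a reference answer has a constant flip rate. They also give a competitive bound for varying flip rates. Sevüktekin and Singer [10] measure stochastic experts by their agreement with peers. Bounding error by the disagreement of two independent predictors is due to Dasgupta et al. [11], and for two sensors our score reduces to that idea. We are not aware of earlier work that determines the optimal guarantee under CD.

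Several tools below are borrowed: the know-or-guess representation [12], exponential weights with projections [13], importance weighting for side observations [14], play in antisymmetric games [15], and leave-one-out votes [16]. The lower bounds use the second-moment method as in sparse principal component detection [17], and moment matching [18].

## 2 USS Problem with Committees

There are $K\ge2$ sensors, in no particular order of accuracy. Reading the first $j$ of them costs $C_j$, where $0=C_0\le C_1\le\dots\le C_K$ are known. The sensors are *free* if $C_K=0$.

In round $t$, the environment chooses a label $Y_t\in\{-1,1\}$ and a distribution for the outputs $X_t\in\{-1,1\}^K$. It may use the entire past, including the learner's earlier actions. Let $\gamma_{t,j}$ be the probability that $X_{t,j}\ne Y_t$ under this distribution, and let $\Gamma_j=\mathbb E\sum_{t\le T}\gamma_{t,j}$.

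At the same time, the learner chooses a depth $I_t\in\{0,\dots,K\}$. It observes $X_{t,1},\dots,X_{t,I_t}$ and announces $\hat Y_t$. Nothing else is ever revealed. In [1] the announcement must be $X_{t,I_t}$, whereas here it is unrestricted.

A *committee* is a set $A\subseteq[K]$ that is empty or has at least two members. Its depth and its *benchmark* are
$$d(A)=\max A,\qquad b_t(A)=\frac1{|A|-1}\sum_{j\in A}\gamma_{t,j}.$$
The empty committee stands for a free guess, with $d(\emptyset)=0$ and $b_t(\emptyset)=1/2$. The regret against $A$ is
$$R_T(A)=\mathbb E\sum_{t=1}^T\Big[C_{I_t}+\mathbf 1\{\hat Y_t\ne Y_t\}-C_{d(A)}-b_t(A)\Big].$$
A committee that costs more than $1/2$ is worse than the empty one, so we assume $C_K\le1/2$ without loss of generality. We omit $t$ when discussing a single round.

### 2.1 Chance Dominance

**Definition 1 (Chance Dominance).** An environment satisfies CD if, in every round, the chosen distribution makes $X_{t,1},\dots,X_{t,K}$ independent and has $\gamma_{t,j}\le1/2$ for all $j$.

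Over a population of items, the errors can be strongly dependent, because any set of sensors may find the same items hard. What CD excludes is a shared bias towards the wrong answer. Some restriction of this kind is needed, since reversing the labels of some items leaves the observations unchanged.

A CD round can be generated as follows. Put each $j$ into a set $W$ independently with probability $1-2\gamma_j$. The sensors in $W$, the *knowers*, output $Y$. The others, the *guessers*, toss independent fair coins. If $|A|=k\ge2$ and $w=|A\cap W|$, then
$$2b(A)=\mathbb E\,\frac{k-w}{k-1}.\tag{2}$$
When all outputs change sign, our predictions change sign and our scores do not change. It therefore suffices to prove each single-round inequality for $Y=1$ and a fixed $W$, and then to average over $W$.

We first show that the benchmark cannot be lowered.

**Theorem 1.** *Fix rates $\gamma_1,\dots,\gamma_m\in[0,1/2]$. Let $b^\star$ be the smallest benchmark of a committee formed from them, the empty one included. For every $K>m$, every $T$ and every algorithm, there is an i.i.d. CD environment with $K$ free sensors such that:*

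- *$m$ sensors have mean error rates $\gamma_1,\dots,\gamma_m$, and the others have mean error rate $b^\star$;*
- *the algorithm makes at least $\big(1-(K-m)^{-1/2}\big)b^\star T$ mistakes in expectation.*

*Proof.* Let $G=\{i:\gamma_i<b^\star\}$. Then $\sum_{i\in G}(b^\star-\gamma_i)\le b^\star$. This is clear if $|G|\le1$, and otherwise it restates $b^\star\le b(G)$.

Put the given sensors outside $G$ at fixed positions. Hide those in $G$ uniformly at random among the remaining $K'\ge K-m$ positions. In each round the label is uniform, and the round is *hard* with probability $2b^\star$.

- On a hard round there is at most one knower. It is the hidden sensor $i\in G$ with unconditional probability $2(b^\star-\gamma_i)$.
- On the other rounds, all $K'$ sensors know. Each fixed sensor $i$ knows independently with probability $(1-2\gamma_i)/(1-2b^\star)$.

This gives the stated error rates.

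The outputs on a hard round are uniform on the cube, so the observations are independent of the hidden positions. Given the past outputs, let $g(x)$ be the mean announcement when the current outputs are $x$. Put $\hat g_j=\mathbb E[g(X)X_j]$ for uniform $X$. If $j$ is the only knower, the learner errs with probability $(1-\hat g_j)/2$.

Bessel's inequality gives $\sum_j\hat g_j^2\le1$, so the average of $\hat g_j$ over $K'$ positions is at most $K'^{-1/2}$. Hard rounds therefore contribute at least $b^\star(1-K'^{-1/2})$ mistakes per round. Some placement is at least as bad as this average. ∎

These instances also show that the error rates cannot be estimated under CD, even from unlimited data.

## 3 Algorithm Under CD Property

Since a committee's error cannot be estimated, we look for an observable upper bound on it that stays below the benchmark. The frequency of tied votes provides one.

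Consider a panel of $m=2n$ votes, of which $a$ equal $+1$. Arrange them uniformly at random into a sequence of $n$ pairs. Let $H_i$ be $2^i$ times the probability that each of the first $i$ pairs disagrees:
$$H_i=4^i\,\frac{(a)_i\,(m-a)_i}{(m)_{2i}},$$
where $(a)_i$ is the falling factorial. In particular $H_n=\mathbf 1\{\text{tie}\}/u_m$, where $u_m=\binom m{m/2}2^{-m}$.

The statistic $H_n$ can be of order $\sqrt m$, so we extrapolate it from bounded ones. With $l=\lfloor n/9\rfloor$, the *tie score* of the panel is
$$\psi=\tfrac12\big(H_{n-3l}-3H_{n-2l}+3H_{n-l}\big).\tag{3}$$
We write $\psi_A$ for the score of an even committee $A$, with $\psi_\emptyset=1/2$.

Majority votes always break ties by a fair coin, and $\operatorname{err}(A)$ is the error probability of the majority of $A$. Let $r(j,g)$ be the probability that a simple random walk started at $j$ visits $0$ within $g$ steps. The vote total of $j$ knowers and $g$ guessers is the endpoint of this walk. After a visit to $0$ the endpoint is symmetric, so their majority errs with probability $r(j,g)/2$.

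**Lemma 1.** *Let $f_m(y)=2\,\mathbb E\psi$ for a panel of even size $m\ge2$ with $y$ knowers. Then $|\psi|\le9$, and:*

*(a) $f_m(0)=f_m(1)=1$, $f_m(2)=\frac{m-2}{m-1}$, and $f_m(y)\le\frac{(m-1-y)_+}{m-1}$ for $y\ge3$.*

*(b) $f_m(y)\ge r(y-1,m-y)$ for $y\ge1$.*

The proof is in Appendix A. The lemma implies $r(y,m-y)\le f_m(y)\le\frac{m-y}{m-1}$ for all $y$. By (2), every even committee satisfies, under CD,
$$\operatorname{err}(A)\le\mathbb E\psi_A\le b(A).\tag{4}$$

### 3.1 USS-TIE

The algorithm runs exponential weights on the tie scores. Reading a prefix of the cascade reveals the score of every committee inside it. Let $\mathcal A_k$ be the set of even committees of size at most $k$, and let $N=|\mathcal A_k|\le(K+1)^k$.

> **USS-TIE.** Input: an even $k\ge2$, $\eta>0$ and $\epsilon\in(0,1]$. For $t=1,\dots,T$:
>
> 1. Set $p_t(A)\propto\exp\big(-\eta\sum_{s<t}\ell_s(A)\big)$ on $\mathcal A_k$, and draw $A_t\sim p_t$.
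> 2. Choose $I_t=K$ with probability $\epsilon$, and $I_t=d(A_t)$ otherwise.
> 3. Announce the majority vote of $A_t$.
> 4. Set $q_t(A)=\epsilon+(1-\epsilon)\sum_{B:\,d(B)\ge d(A)}p_t(B)$.
> 5. Set $\ell_t(A)=\big(9+C_{d(A)}+\psi_A(X_t)\big)\,\mathbf 1\{d(A)\le I_t\}/q_t(A)$.

Here $q_t(A)$ is the probability that the score of $A$ is observed. We take $\epsilon=1$ for free sensors and $\epsilon=1/T$ otherwise, and put $\Lambda=1+\log(1/\epsilon)$.

### 3.2 Regret Analysis

We use the standard bound for exponential weights. Let $\mathcal P$ be a closed convex set of distributions on $N$ points that contains the uniform distribution $p_1$. Let $p_{t+1}$ be the relative-entropy projection onto $\mathcal P$ of the distribution proportional to $p_te^{-\eta\ell_t}$. If $\eta\ell_t\ge-1$ coordinatewise, then for all $p\in\mathcal P$,
$$\sum_t\langle p_t-p,\ell_t\rangle\le\frac{\log N}\eta+\eta\sum_t\langle p_t,\ell_t^2\rangle.\tag{5}$$
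Indeed, the Pythagorean inequality and $e^{-z}\le1-z+z^2$ show that $\mathrm{KL}(p\|p_t)$ grows by at most $\eta\langle p-p_t,\ell_t\rangle+\eta^2\langle p_t,\ell_t^2\rangle$ in step $t$.

**Theorem 2.** *Let $\eta=\frac1{19}\sqrt{\log N/(\Lambda T)}$. For all costs, all CD environments and all $A\in\mathcal A_k$, USS-TIE satisfies*
$$R_T(A)\le1+38\sqrt{k\Lambda T\log(K+1)}.$$

*Proof.* Let $\mathbb E_t$ condition on the past and on the environment's choice in round $t$. Then $\mathbb E_t\ell_t(B)=9+C_{d(B)}+\mathbb E_t\psi_B$.

By (4), the learner's expected total cost in the round is at most $\epsilon C_K+\mathbb E_t\langle p_t,\ell_t\rangle-9$. Also by (4), $\mathbb E_t\ell_t(A)-9\le C_{d(A)}+b_t(A)$.

Listing the committees by decreasing depth shows that
$$\mathbb E_t\langle p_t,\ell_t^2\rangle\le19^2\sum_B\frac{p_t(B)}{q_t(B)}\le19^2\int_0^1\frac{dz}{\epsilon+(1-\epsilon)z}\le19^2\Lambda.$$
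The losses are non-negative, so (5) gives $R_T(A)\le\epsilon C_KT+\eta^{-1}\log N+19^2\eta\Lambda T$. ∎

**Corollary 1.** *Let $k$ be the least even integer that is at least $(T/(\Lambda\log(K+1)))^{1/3}$. Then every even committee, of any size, has $R_T(A)=O\big(T^{2/3}(\Lambda\log K)^{1/3}\big)$.*

*Proof.* If $|A|>k$, let $B$ be a uniformly random $k$-subset of $A$. Then $d(B)\le d(A)$. The mean of $b_t(B)$ is $\frac k{k-1}$ times the average error in $A$, so it is at most $b_t(A)+1/k$. Hence $R_T(A)$ exceeds the bound of Theorem 2 by at most $T/k$. Now substitute $k$, noting that the claim is trivial when $T<\Lambda\log(K+1)$. ∎

**Remark 1.** The proof of Theorem 2 allows $\mathbb E_t\psi_A$ in place of $b_t(A)$, and this can be much smaller. If every member of $A$ has $\gamma_{t,j}\le(1-s)/2$, then (7) below gives $\mathbb E_t\psi_A\le\frac12(1-s^2)^{|A|/3}$. The same algorithm thus obtains exponentially small error from a committee that is competent on every item.

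**Discussion on optimality of USS-TIE.** For free sensors $\Lambda=1$. Both bounds are then tight when there are many sensors, even for i.i.d. data.

**Theorem 3.** *Let the sensors be free. Let $k\ge2$ be even, $k^3\log K\le T$ and $K\ge10^6T^2$. For every algorithm there are an i.i.d. CD environment and a committee $A$ of size $k$ with*
$$R_T(A)\ge\tfrac18\sqrt{(k-1)T\log K}.$$
*Consequently, the minimax regret is $\Theta\big(T^{2/3}(\log K)^{1/3}\big)$ for $10^6T^2\le K\le e^{T/8}$.*

Call an algorithm a *selector* if, as in [1], it announces the output of one sensor chosen before the current outputs are seen. Selectors cannot reach this rate.

**Proposition 1.** *For every $T\ge2$ there is a $K=O(\log T)$ with the following property. With $K$ free sensors, every selector has regret $\Omega(T/\log T)$ against an even committee in some i.i.d. CD environment.*

The proofs are in Appendices B and C.

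## 4 Committees of Odd Size

When there are costs, the restriction to even committees cannot simply be removed.

**Proposition 2.** *Let $K=3$ and $C_1=C_2=C_3=1/5$. Every algorithm has regret at least $T/200$ against $[3]$ or $\emptyset$ in some i.i.d. CD environment.*

*Proof.* Let the labels be uniform. In the first environment, $W$ is a uniformly random pair. In the second, $W=[3]$ with probability $1/3$ and is otherwise empty. Both give the outputs the density $1+\frac13\sum_{i<j}x_ix_j$ relative to the uniform law. The expected fraction $q$ of rounds with $I_t\ge1$ is therefore the same in both.

In the first, $R_T([3])/T\ge\frac{1-q}2+\frac q5-\frac9{20}$. In the second, every prediction errs with probability at least $1/3$, so $R_T(\emptyset)/T\ge q/30$. One of these two bounds is at least $1/200$. ∎

For free sensors, an odd committee can borrow a vote from its competitor. Let $A,B$ be nonempty committees.

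- If $|A|$ is even, put $\psi(A|B)=\psi_A$.
- If $|A|$ is odd, add the majority vote of $B\setminus A$ to $A$ as one more vote, called the *witness*. The majority of an empty set is a fair coin. Let $\psi(A|B)$ be the tie score of the enlarged panel, averaged over the tie-breaking coin.

Define
$$\Delta(A,B)=\psi(A|B)-\psi(B|A),$$
with one exception. If $|A|=k$ is odd and $B$ is a pair contained in $A$, put
$$\Delta(A,B)=-\Delta(B,A)=\frac{k-2}k\Big(\frac12\sum_{j\in B}\psi_{A\setminus\{j\}}-\psi_B\Big).$$
Thus $\Delta$ is antisymmetric and $|\Delta|\le18$.

**Lemma 2.** *Let $\lambda_A=1$ if $|A|$ is even, and $\lambda_A=|A|/(|A|-1)$ if it is odd. Under CD, all nonempty committees $A,B$ satisfy*
$$\operatorname{err}(B)-b(A)\le\lambda_A\,\mathbb E\Delta(B,A).$$

The proof is in Appendix D.

**Theorem 4.** *For free sensors and every $k\ge2$, there is an algorithm with $R_T(A)\le54\sqrt{kT\log(K+1)}$ in all CD environments, for all committees of size at most $k$. With $k$ as in Corollary 1, its expected number of mistakes is at most (1).*

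*Proof.* Run exponential weights on the $N\le(K+1)^k$ nonempty committees of size at most $k$, with losses $\ell_t(A)=\sum_Bp_t(B)\Delta(A,B)$ evaluated at $X_t$. Announce the majority of a committee drawn from $p_t$.

Antisymmetry gives $\langle p_t,\ell_t\rangle=0$. Lemma 2 and (5) then yield
$$R_T(A)\le-\lambda_A\,\mathbb E\sum_t\ell_t(A)\le\tfrac32\big(\eta^{-1}\log N+18^2\eta T\big).$$
Take $\eta=\frac1{18}\sqrt{k\log(K+1)/T}$. If $18\eta>1$, the claim is trivial. The bound for $A=\emptyset$ holds because no majority is worse than a coin. Larger committees are handled as in Corollary 1. ∎

## 5 A Polynomial-Time Algorithm

The algorithms above enumerate committees whose size grows with $T$. We now replace all large committees by one weighted vote for each depth.

Fix $L=10^5$ and a sufficiently large even absolute constant $k_0$, and put $\tau=k_0^{-1/2}$. Define the odd functions
$$\chi(y)=y(1-y^2)_+,\qquad \zeta(y)=7\chi(y)+\frac{450}{L^2}\,\chi(y/L).$$
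Let $p$ be a distribution on $[d]$ with $0<p_j\le1/k_0$. Put
$$v_j=\sqrt{p_j},\qquad S=\sum_{j\le d}v_jX_j,\qquad S_j=S-v_jX_j.$$
The *weighted vote* of $p$ is $\operatorname{sgn}(S+\sqrt\tau\,U)$, where $U$ is independent and uniform on $[-1,1]$. With $\operatorname{sgn}0=0$, sensor $j$ receives the score
$$\phi_j=\frac12-\frac{X_j}2\Big(\frac{\zeta(S_j)}{v_j}+\operatorname{sgn}S_j\Big).\tag{6}$$
The second term in the bracket treats the vote of the other sensors as a label. The first rewards agreement in close votes, and rewards it most for sensors that currently have little weight.

**Lemma 3.** *Under CD, for every such $p$:*

*(a) the weighted vote errs with probability at most $\mathbb E\langle p,\phi\rangle$;*

*(b) $\mathbb E\phi_j\le1/2$ for all $j$, and $\frac1{|A|}\sum_{j\in A}\mathbb E\phi_j\le b(A)$ for all $A\subseteq[d]$ with $|A|\ge k_0$.*

The lemma reduces the search for a large committee to online linear optimization.

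**Theorem 5.** *There is an algorithm using $K^{O(1)}$ real arithmetic operations per round with the following guarantee. For all costs and all CD environments,*
$$R_T(A)=O\big(T^{2/3}(K\log K)^{1/3}\big)$$
*for every committee whose size is even or at least $k_0$.*

The proofs are in Appendices E and F. The exponent of the running time is about $k_0$, which our proof makes very large. The theorem establishes polynomial complexity but does not give a practical method.

## 6 Conclusion

We studied unsupervised sensor selection when an adversary controls the accuracy of every sensor on every item, subject to chance dominance. For free sensors, the best guarantee in terms of error rates is the smallest value, over $k$, of the total error of the best $k$ sensors divided by $k-1$. The minimax regret against this benchmark is of order $T^{2/3}(\log K)^{1/3}$. Counting ties achieves it, although the error rates cannot be identified.

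Theorems 1 and 3 need many sensors, and better guarantees may hold for small $K$. With costs, a factor $(\log T)^{1/3}$ remains between our bounds, and the exact benchmark for small odd committees is open. It would also be useful to have a practical efficient algorithm and an extension to more than two labels.

# Supplementary Material

## A Proof of Lemma 1

Call a pair *full* if both its members know. The statistic $H_i$ is the average, over pairings, of the product of $1-X_jX_{j'}$ over the first $i$ pairs $\{j,j'\}$. For a fixed pairing these factors are independent. Each has mean $0$ if the pair is full and mean $1$ otherwise. Hence $h_i:=\mathbb EH_i$ is the probability that none of the first $i$ pairs is full.

Split the last $3l$ pairs into three blocks of $l$ pairs. By inclusion–exclusion,
$$f_m(y)-h_n=h_{n-3l}-3h_{n-2l}+3h_{n-l}-h_n$$
is the probability that each block contains a full pair and no earlier pair is full. Also $h_{n-l}\le h_{n-2l}$. Therefore
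$$h_n\le f_m(y)\le h_{n-3l},\qquad\text{and}\qquad f_m(y)=h_n\ \text{ if }l=0\text{ or }y\le5.\tag{7}$$

**Part (a).** The values for $y\le2$ follow from (7). Let $y\ge3$. If no pair is full, then two given knowers both have guessers as partners. So
$$h_n\le\frac{(m-y)(m-y-1)}{(m-1)(m-3)}\le\frac{(m-1-y)_+}{m-1}.$$

It remains to treat $l\ge1$ and $y\ge6$. Here $m\ge18$ and $i:=n-3l\ge m/3\ge6$. If $m-y<i$, then $h_i=0$. Otherwise $6\le y\le m-6$, so
$$(y-1)(m-1-y)\ge5(m-7)\ge3(m-1).$$
The number $Z$ of full pairs among the first $i$ therefore has mean
$$\mu=i\,\frac{y(y-1)}{m(m-1)}\ge\frac{y(y-1)}{3(m-1)}\ge\frac y{m-1-y}.$$
The events that two given pairs are full are negatively correlated, so $\mathbb EZ^2\le\mu+\mu^2$. By Cauchy–Schwarz,
$$h_i=\mathbb P(Z=0)\le\frac1{1+\mu}\le\frac{m-1-y}{m-1}.$$

**Part (b).** A tie means that the walk started at $y$ is at $0$ after $m-y$ steps. The walk reaches $1$ within that time with probability $r(y-1,m-y)$. At its first visit to $1$, the number $s$ of remaining steps is odd, and $s+1\le m$. The conditional probability of ending at $0$ is $u_{s+1}\ge u_m$. Thus $h_n=\mathbb P(\text{tie})/u_m\ge r(y-1,m-y)$, and (7) applies.

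**Boundedness.** Since $(a)_i(m-a)_i\le(n)_i^2$, we have
$$0\le H_i\le\prod_{s=n-i+1}^n\frac{2s}{2s-1}.$$
For $s\ge2$, the $s$-th factor is at most $\sqrt{s/(s-1)}$. If $l\ge1$, each $H_i$ in (3) is at most $\sqrt{n/l}\le\sqrt{17}$, so $|\psi|\le2\sqrt{17}<9$. If $l=0$, then $0\le\psi\le\sqrt n<3$. ∎

## B Proof of Theorem 3

Take $k$ disjoint blocks of $M=\lfloor K/k\rfloor$ sensors, and form $A$ by drawing one sensor uniformly from each block. Define $\delta>0$ by
$$\delta^2=\frac{k^2(k-1)\log K}{4T}\le\frac14.$$
In each round the label is uniform. With probability $\delta$, the set $W$ is a uniform pair in $A$. Otherwise it is a uniform singleton in $A$. By (2), $\mathbb Eb_t(A)=\frac12-\frac\delta{2(k-1)}$.

We may show the learner all outputs. Let $\mathbb E_0$ denote expectation when the outputs are uniform. Relative to that law, the outputs of one round have density
$$1+\delta\binom k2^{-1}\sum_{\{i,j\}\subseteq A}x_ix_j.$$
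Fix $t$, and let $F_A$ be the product of these densities over the earlier rounds. Define $\hat g_j$ as in the proof of Theorem 1.

Given the past and a set $W$ of size one or two, $\mathbb E[\hat Y_tY_t]=\sum_{j\in W}\hat g_j$. Average over $W$ and $A$, and use Cauchy–Schwarz with $\sum_j\hat g_j^2\le1$. This gives
$$\mathbb E[\hat Y_tY_t]=\frac{1+\delta}k\,\mathbb E_0\sum_j\hat g_j\,\mathbb E_A\big[\mathbf 1\{j\in A\}F_A\big]\le\frac2k\Big(\mathbb E_{A,A'}\big[Z\,\mathbb E_0F_AF_{A'}\big]\Big)^{1/2},$$
where $A'$ is an independent copy of $A$ and $Z=|A\cap A'|\sim\mathrm{Bin}(k,1/M)$.

Orthogonality of the monomials and $\binom Z2\le Z(k-1)/2$ give
$$\mathbb E_0F_AF_{A'}=\bigg(1+\delta^2\binom Z2\binom k2^{-2}\bigg)^{t-1}\le K^{Z/2}.$$
Put $\beta=k\sqrt K/M$. Since $M\ge K/(2k)$, we have $\beta\le k^2/(500T)\le1$. Hence
$$\mathbb E\big[ZK^{Z/2}\big]\le\beta e^\beta\le\frac{k^2}{64T}\le\frac{\delta^2}{16}.$$
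So $\mathbb E[\hat Y_tY_t]\le\delta/(2k)$, and the learner errs with probability at least $\frac12-\frac\delta{4k}$. Averaged over $A$, the regret is at least
$$\frac{T\delta}{4k}=\tfrac18\sqrt{(k-1)T\log K}.$$

For the last claim, take the largest even $k\le(T/\log K)^{1/3}$. The matching upper bounds are Corollary 1 and Theorem 4. ∎

## C Proof of Proposition 1

We use the following consequence of Bernstein's theorem on polynomial approximation of $|x|$ [18, Lemma 1]. There is a $c>0$ such that, for every $D\ge1$, two distributions $\nu,\nu'$ on $[0,1]$ have equal even moments up to order $2D$ and means that differ by at least $c/D$.

Let $D=\lceil\log_2T\rceil$, let $k\ge D$ be even, and put $a=\sqrt{D/(ek)}$. Split $K=2k$ sensors into two groups of size $k$, and assign $\nu$ to one group and $\nu'$ to the other. The two possible assignments define two environments.

In each round the label is uniform, and one group is picked at random. Its members have error probability $(1-aU)/2$, where a single $U$ is drawn from the group's distribution. The other group guesses.

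Given the picked group, the outputs have density $\sum_Ba^{|B|}\,\mathbb E[U^{|B|}]\prod_{j\in B}x_j$ relative to the uniform law. The sum runs over the even subsets of that group. Exchanging $\nu$ and $\nu'$ changes this density by a function whose squared $L^2$ norm is at most
$$\sum_{i>2D}\binom kia^{2i}\le\sum_{i>2D}(D/i)^i\le4^{-D}.$$
The laws of all $T$ rounds in the two environments are therefore within total variation $T2^{-D-1}\le1/2$.

Averaged over the two environments, a selector thus picks the worse group with probability at least $1/4$ in every round. The mean error rates of the groups differ by at least $ac/(4D)$. The benchmark of the better group exceeds its mean error rate by at most $1/k$. So in one environment the regret against that group is at least
$$T\Big(\frac c{16\sqrt{ekD}}-\frac1k\Big).$$
Take $k$ to be a sufficiently large even constant multiple of $D$. ∎

## D Proof of Lemma 2

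We need some properties of $r$. It is non-increasing in $j$ and non-decreasing in $g$. By the strong Markov property,
$$r(j+1,g+1)\le r(j,g),\qquad r(j+2,g)\le r(2,g)\,r(j,g).\tag{8}$$
Moreover, $1-r(j,g)$ is the probability that a sum of $g$ fair signs lies in $(-j,j]$. This is the total mass of the $j$ largest atoms of $\mathrm{Bin}(g,1/2)$. Hence
$$2r(j,g)-1\le r(j+1,g)\ \text{ for } j\ge1,\qquad r(2,g)\le\frac g{g+2}.\tag{9}$$
For even $g\ge2$, the sequence $(g+1)u_g$ increases from $3/2$. So for these $g$,
$$1-r(1,g)=u_g\ge\frac3{2(g+1)}.\tag{10}$$

Fix $W$, and let $k=|A|$ and $w=|A\cap W|$. Write $r_B=2\operatorname{err}(B)$. By (2), it suffices to prove
$$r_B-\frac{k-w}{k-1}\le2\lambda_A\,\mathbb E\Delta(B,A).\tag{11}$$

Cases I and II concern pairs of committees that do not fall under the exception. Put $F_A=2\,\mathbb E\psi(A|B)$ and $F_B=2\,\mathbb E\psi(B|A)$, so that $2\,\mathbb E\Delta(B,A)=F_B-F_A$.

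A witness is independent of the committee it joins. If it errs with probability $(1-z)/2$, then it acts as a knower with probability $z$ and as a guesser otherwise. Let $B$ have $j$ knowers and $g$ guessers. Lemma 1(b) gives two bounds:

- **(F1)** $F_B\ge r(j,g)=r_B$ always.
- **(F2)** $F_B\ge r(j-1,g)$ if $j\ge1$ and either $|B|$ is even or $A\setminus B$ contains no knower.

**Case I: $k$ is even.** Here $F_A\le\frac{k-w}{k-1}$, so (F1) gives (11).

**Case II: $k$ is odd.** With $\rho=kF_A-(k-w)$, inequality (11) reads
$$(k-1)r_B+\rho\le kF_B.\tag{12}$$
By (F1), this holds whenever $\rho\le F_B$.

Let $z$ refer to the witness of $A$, so that $F_A=zf_{k+1}(w+1)+(1-z)f_{k+1}(w)$. Lemma 1(a) gives
$$\rho\le\begin{cases}0&\text{if }w=0\text{ or }w\ge3,\\1-z&\text{if }w=1,\\1-2z&\text{if }w=2.\end{cases}$$
So assume $w\in\{1,2\}$, and let $i=|A\cap B\cap W|$. The set $B\setminus A$ has $j-i$ knowers and at most $g$ guessers. Therefore $\rho\le1-z\le r(j-i,g)$.

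If $i=0$, then (F1) gives $\rho\le F_B$. If $i=1$ and either $w=1$ or $|B|$ is even, then (F2) gives $\rho\le F_B$.

In the remaining cases $w=2$, and either $i=2$, or $i=1$ with $|B|$ odd. By (F2) and (F1) respectively, $F_B\ge r(j-i+1,g)$. If $j>i$, then (9) gives
$$\rho\le2r(j-i,g)-1\le F_B.$$

Finally, let $j=i$. The panel scored in $F_B$ has even size $m\ge4$, because a pair contained in $A$ falls under the exception. It has at most two knowers, so $1-F_B\le\frac1{m-1}$. The committee $B$ has at least one knower and at most $m-2$ guessers, so (10) gives $1-r_B\ge\frac3{2(m-1)}$. Since $k\ge3$, we get
$$k(1-F_B)\le(k-1)(1-r_B).$$
Together with $\rho\le1$, this is (12).

**Case III: the exception.** Let $k=|A|$ be odd and let $B\subset A$ be a pair. We must prove (11) for both orders of the two committees. Put
$$\bar f=\sum_{j\in B}\mathbb E\psi_{A\setminus\{j\}},\qquad f_B=2\,\mathbb E\psi_B=\mathbf 1\{B\not\subseteq W\}.$$
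Note that $r_B=|B\setminus W|/2\le f_B$.

Lemma 1(a) gives $(k-2)\bar f\le(k-w)-r_B$. Hence
$$(k-1)r_B-(k-w)\le(k-2)(f_B-\bar f),$$
which is (11).

For the other order, put $g=k-w$. We need
$$r(w,g)-|B\setminus W|\le\frac{k-2}k(\bar f-f_B).\tag{13}$$
If $B\subseteq W$, then (8), (9) and Lemma 1(b) give
$$r(w,g)\le r(2,g)\,r(w-2,g)\le\frac{k-2}kf_{k-1}(w-1)=\frac{k-2}k\bar f.$$

Otherwise $|B\setminus W|\ge1=f_B$. Whether the removed sensor $j$ is a knower or a guesser, Lemma 1 and (8) give $2\,\mathbb E\psi_{A\setminus\{j\}}\ge r(w,g)$. Thus
$$r(w,g)-1\le\frac{k-2}k\big(r(w,g)-1\big)\le\frac{k-2}k(\bar f-1),$$
and (13) follows. ∎

## E Proof of Lemma 3

Fix $Y=1$ and $W\subseteq[d]$. Put
$$x=\sum_{j\in W}v_j,\qquad N=\sum_{j\notin W}v_jX_j,\qquad V=\operatorname{Var}N=1-\sum_{j\in W}v_j^2\ge1-\tau x.$$
Let $\alpha$ be the mean of the weighted vote, and let $a_j=1-2\,\mathbb E\phi_j$.

If $j\notin W$, then $X_j$ is a fair coin independent of $S_j$, so $a_j=0$. If $j\in W$, then $S_j=x-v_j+N$ and
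$$a_j=\frac{z_j}{v_j}+\sigma_j,\qquad\text{where}\quad z_j=\mathbb E\zeta(S_j),\quad \sigma_j=\mathbb E\operatorname{sgn}S_j\in[0,1].$$
Let $k=|A|$ and $w=|A\cap W|$. By (2), it suffices to prove that every $a_j$ is non-negative and that
$$\sum_{j\in W}v_jz_j+1-V\le\alpha,\tag{14}$$
$$\frac1k\sum_{j\in A\cap W}a_j\ge\frac{w-1}{k-1}.\tag{15}$$
Inequality (15) holds whenever $a_j\ge1$ for all $j\in W$. We will use $|\chi|\le2/5$ and $|\zeta|\le3$.

**A Gaussian estimate.** Let $Z$ be standard normal with density $\varphi$. For $x\ge0$ put $\theta(x)=\mathbb P(|Z|\le x)$ and $\omega(x)=\mathbb E\zeta(x+Z)/x$. The function $\omega$ extends smoothly to $0$. We claim that on $[0,L]$,
$$\omega(x)\ge0.58e^{-x^2/2},\qquad x^2\omega(x)\le0.88\,\theta(x),\qquad\theta(x)\ge\frac x{2L}.\tag{16}$$
The last bound follows from the concavity of $\theta$. For the others, write
$$7\,\mathbb E\chi(x+Z)=14\,e^{-x^2/2}\int_0^1\chi(y)\sinh(xy)\varphi(y)\,dy.$$
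Bounding $e^{-y^2/2}$ between $1-y^2/2$ and $1-y^2/2+y^4/8$ shows that $14\int_0^1y\chi(y)\varphi(y)\,dy\in(0.58,0.61)$. Since $s\le\sinh s\le se^{s^2/6}$ for $s\ge0$,
$$0.58\,xe^{-x^2/2}\le7\,\mathbb E\chi(x+Z)\le0.61\,xe^{-x^2/3}.$$
By the same representation, the second term of $\zeta$ has non-negative mean at $x+Z$. This proves the first bound.

Now put $s=x^2/2$. Comparing a square with its inscribed disc gives $\theta(x)^2\ge1-e^{-s}$. Also
$$e^{4s/3}-e^{s/3}\ge s+\tfrac56s^2+\tfrac7{18}s^3\ge2s^2.$$
Therefore
$$\big(0.61x^2e^{-x^2/3}\big)^2\le1.49s^2e^{-4s/3}\le0.745\,\theta(x)^2.$$
So the first term of $\zeta$ contributes at most $0.87\,\theta(x)$ to $x^2\omega(x)$. The second contributes at most $180x/L^2\le0.01\,\theta(x)$. This proves (16).

**Case I: $x\le L$.** Implied constants depend only on $L$, and $\tau$ is taken small enough.

By the Berry–Esseen theorem and $V\ge1-\tau L$, the distribution functions of $N$ and $Z$ differ by $O(\tau)$. The function $\zeta$ is Lipschitz and $\zeta'$ has bounded variation. Hence $\mathbb E\zeta'(y+N)=\mathbb E\zeta'(y+Z)+O(\tau)$ uniformly in $y$. Integrating from $0$ to $x-v_j$ and using $\mathbb E\zeta(N)=0$ gives
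$$z_j=(x-v_j)\big(\omega(x)+O(\tau)\big).\tag{17}$$
In particular $z_j\ge0$, and so $a_j\ge0$. In the same way,
$$\alpha=\int_0^x\tau^{-1/2}\,\mathbb P\big(|y+N|\le\sqrt\tau\big)\,dy=\theta(x)+O(\sqrt\tau)\,x.$$
By (16) and (17), the left side of (14) is at most $0.88\,\theta(x)+O(\tau)x$. Since $\theta(x)\ge x/(2L)$, inequality (14) follows.

If $x\ge0.1$, then (16) and (17) bound $z_j$ below by a positive constant. Hence $a_j\ge z_j/\tau\ge1$, and (15) holds.

If $x<0.1$, then $z_j\ge0.55(x-v_j)$. Since $v_i/v_j+v_j/v_i\ge2$,
$$\sum_{j\in A\cap W}a_j\ge0.55\sum_{\substack{i,j\in A\cap W\\i\ne j}}\frac{v_i}{v_j}\ge0.55\,w(w-1).$$
This gives (15) for $w\ge2$, because $k\ge11$. For $w\le1$, the right side of (15) is not positive.

**Case II: $x>L$.** Fix $j\in W$ and let $J=[L/4,3L/4]$. Let $h$ equal $1$ below $L/3$, equal $0$ above $2L/3$, and be linear in between.

Flipping the vote of guesser $i$ changes $h(S_j)$ by at most $6v_i/L$, and changes it only if $S_j\in J$. The Efron–Stein inequality therefore gives $\operatorname{Var}h(S_j)\le9L^{-2}\,\mathbb P(S_j\in J)$. By the symmetry of $N$, $h(S_j)=0$ with probability at least $1/2$, so $\operatorname{Var}h(S_j)\ge\frac12\mathbb P(S_j\le0)$. Hence
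$$\mathbb P(S_j\in J)\ge\frac{L^2}{18}\,\mathbb P(S_j\le0).$$
We have $\zeta\ge90/L^2$ on $J$, $\zeta\ge0$ on $[0,\infty)$, and $\zeta\ge-3$ everywhere. Thus $z_j\ge2\,\mathbb P(S_j\le0)\ge1-\sigma_j$. So $a_j\ge1$, which proves (15).

For (14), note that
$$z_j\le3\,\mathbb P(S_j\le1)+180L^{-2}\,\mathbb P(S_j\le L).$$
By Chebyshev's inequality the first term is at most $12V/x^2$, and the second is at most $V/x^2$ if $x\ge3L$. If $x<3L$, then $V\ge1/2$ and the second term is at most $3240V/x^2$. In both cases,
$$\sum_{j\in W}v_jz_j\le\frac{4000V}x\le\frac V2.$$
Finally, $1-\alpha\le2\,\mathbb P(S\le1)\le2V/(x-1)^2\le V/2$. These two bounds give (14). ∎

## F Proof of Theorem 5

We may assume $T\ge K\log K$, since otherwise the bound is trivial. Put $\epsilon=(K\log K/T)^{1/3}$ and $\eta=\epsilon/(10K)$.

For each depth $d\ge k_0$, keep a distribution $p^d$, initially uniform, in
$$\mathcal P_d=\Big\{p:\ \sum_{j\le d}p_j=1,\quad \epsilon/d\le p_j\le1/k_0\Big\}.$$
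Let $\phi^d$ be its vector of scores (6). Also keep a master distribution, initially uniform, over two kinds of experts:

- each committee $B\in\mathcal A_{k_0}$, with loss $C_{d(B)}+\psi_B$;
- the weighted vote of each $p^d$, with loss $C_d+\langle p^d,\phi^d\rangle$.

In each round, follow an expert drawn from the master. Independently, with probability $\epsilon$, read the whole cascade. Only on those rounds, update the master and each $p^d$ by the rule preceding (5), using the losses $\phi^d$ for $p^d$.

The projection of $\tilde p$ onto $\mathcal P_d$ has the form $p_j=\min\{1/k_0,\max\{\epsilon/d,\lambda\tilde p_j\}\}$, and $\lambda$ is found by sorting. There are $K^{O(1)}$ experts, so each round takes polynomial time.

Since $|\phi_j|\le3/\sqrt{p_j}$, we have
$$|\phi_j|\le3\sqrt{K/\epsilon},\qquad\langle p,\phi^2\rangle\le9K,$$
and all master losses are at most $10\sqrt K$ in absolute value. Thus (5) applies to each of these learners.

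The exploration coin is independent of the past and of the current outputs. Take expectations in (5) and divide by $\epsilon$. Each learner's expected regret on its own losses, summed over all $T$ rounds, is then at most
$$Q=O(K\log K)/\epsilon^2+10\epsilon T=O(\epsilon T).$$

By (4) and Lemma 3(a), the algorithm's expected total cost is at most the master's expected total loss plus $\epsilon T/2$. For $A\in\mathcal A_{k_0}$, inequality (4) now gives $R_T(A)\le Q+\epsilon T/2$.

For $|A|\ge k_0$, let $d=d(A)$ and compare $p^d$ with
$$p=(1-\epsilon)\frac{\mathbf 1_A}{|A|}+\epsilon\,\frac{\mathbf 1_{[d]}}d\in\mathcal P_d.$$
By Lemma 3(b), $\mathbb E_t\langle p,\phi^d\rangle\le b_t(A)+\epsilon/2$ in every round. Hence
$$R_T(A)\le2Q+\epsilon T=O\big(T^{2/3}(K\log K)^{1/3}\big).\qquad∎$$
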